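\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Non-Adaptive Queries and Thresholds: Arbitrary Uncertainty Sets and the Treewidth Boundary for Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider set selection problems in which each weight is only known to lie in a given set, and can be revealed at a cost. For intervals, D\"urr, Merino, Soto and Verschae proved that choosing a cheapest non-adaptive query is essentially the same problem as computing two thresholds per element. They computed these thresholds for matchings in trees, proved NP-hardness for bipartite graphs, and asked for the boundary of tractability, in particular for planar graphs.

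We first extend their description of admissible queries from intervals to arbitrary bounded sets. The admissible queries are the vertex covers of a graph defined by thresholds.

We then determine, for interval weights, the exact treewidth at which matching becomes hard. For minimum cost perfect matching, thresholds and optimal queries can be computed in strongly polynomial time up to treewidth two, and up to treewidth three in bipartite graphs. For maximum weight matching the corresponding widths are one and two. In all four cases the next width is NP-hard. Finally, the problems are strongly NP-hard on planar bipartite graphs of maximum degree three, and pseudo-polynomial on every minor-closed class that excludes a planar graph.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{set selection} problem has a finite ground set $E$ and a nonempty family $\cF\subseteq 2^E$ of feasible sets. Given weights $w\in\RR^E$, it asks for a set $S\in\cF$ of least weight $w(S)$. Maximization problems are included by negating the weights.

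Under uncertainty, all we know about $w_e$ is that it belongs to a set $I_e$ with infimum $\ell_e$ and supremum $h_e$. Except in Section~\ref{sec:queries}, this set is the interval $[\ell_e,h_e]$. The element $e$ is \emph{trivial} if $\ell_e=h_e$. A \emph{realization} is a vector in $\prod_e I_e$, and a feasible set is \emph{universally optimal} if it is optimal for all realizations.

\subsection{Minimum cost queries}

We may learn the true weight of $e$ by paying a cost $c_e$, but all queries have to be chosen at once. A set $Q\subseteq E$ is an \emph{admissible query} if every possible answer to $Q$ leaves an instance with a universally optimal solution. The task is to find an admissible query of minimum cost.

This is the non-adaptive form of the explorable uncertainty model of Kahan~\cite{Kah}. Merino and Soto~\cite{MS} solved it for matroid bases with arbitrary uncertainty sets. D\"urr, Merino, Soto and Verschae~\cite{DMSV} treated arbitrary families $\cF$ with intervals.

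\subsection{Thresholds}

Let $\OPT^{-e}(w)$ be the least value of $w(S)$ over feasible sets $S\not\ni e$. Let $\OPT^{+e}(w)$ be the least value of $w(S-e)$ over feasible sets $S\ni e$. The difference
\[ T_e(w)=\OPT^{-e}(w)-\OPT^{+e}(w) \]
does not depend on $w_e$. All optimal solutions contain $e$ when $w_e<T_e(w)$, and none does when $w_e>T_e(w)$. The \emph{threshold of inclusion} $T^+_e$ and the \emph{threshold of exclusion} $T^-_e$ are the infimum and the supremum of $T_e(w)$ over all realizations.

The central result of~\cite{DMSV} is that, for intervals, these thresholds determine the admissible queries, and can in turn be approximated by testing admissibility. For matchings, the same paper computes thresholds on trees and proves NP-hardness on bipartite graphs. It asks for a better understanding of the boundary between the tractable and the hard cases, and names matching in planar graphs as an open case.

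\subsection{Our contribution}

We begin with the connection between thresholds and queries.
\begin{itemize}
\item For every family $\cF$ and all bounded uncertainty sets, the admissible queries are the vertex covers of a graph with loops that is defined by the functions $T_e$ (Theorem~\ref{thm:cover}). For intervals only the loops matter, which recovers the characterization in~\cite{DMSV}. With two-element sets, every vertex cover instance can occur (Observation~\ref{obs:vc}).
\end{itemize}

Our main result locates the boundary for matchings with interval weights. Define $k^*$ by the following table.
\begin{center}
\begin{tabular}{l|cc}
 & all graphs & bipartite graphs\\ \hline
minimum cost perfect matching & $2$ & $3$\\
maximum weight matching & $1$ & $2$
\end{tabular}
\end{center}
The following statements hold in each of the four settings.
\begin{itemize}
\item On graphs of treewidth at most $k^*$, all thresholds and a minimum cost admissible query can be computed in strongly polynomial time (Theorems~\ref{thm:pm2}, \ref{thm:pm3} and~\ref{thm:mwm}, with Corollary~\ref{cor:intervals}). The entry $1$ is the result on trees from~\cite{DMSV}.
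\item On graphs of treewidth at most $k^*+1$, it is NP-hard to compute either threshold, or an admissible query of minimum size. This holds even for planar graphs of maximum degree three (Theorem~\ref{thm:hard}).
\item On planar bipartite graphs of maximum degree three these problems are strongly NP-hard. With integer endpoints written in unary, and assuming $\mathrm P\ne\mathrm{NP}$, they are polynomial on a minor-closed class exactly when the class excludes some planar graph (Theorem~\ref{thm:planar}).
\end{itemize}

Most of the work goes into the two bipartite algorithms. In a tree, a subproblem is summarized by one number, so its possible behaviors form an interval. At larger width they form a region of the plane, which could a priori have exponentially many corners. We prove polynomial bounds on the number of corners.

\subsection{Further related work}

\textbf{Possible optimality.}
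Comparing $\ell_e$ with $T^-_e$ decides whether $e$ is in an optimal solution for some realization. This question is known as possible optimality~\cite{KZ} or robust preprocessing. Lai and Orlin~\cite{LO} proved it NP-complete for shortest paths, assignments and minimum cuts. Gr\"une et al.~\cite{GHJ} give an account of this work, and prove $\Sigma_2^p$-completeness for many NP-hard underlying problems.

\textbf{Activity networks.}
For longest paths in acyclic networks, the same question is easy in the two-terminal series-parallel case~\cite{FGD}. Chanas and Zieli\'nski~\cite{CZ} proved it NP-complete in the planar case, using \textsc{Partition}. Paths can be modeled by matchings, so weak NP-hardness for planar matching was to be expected. What our reductions add is the exact treewidth, and hardness with small numbers.

\section{Preliminaries}\label{sec:prelim}

\subsection{Extreme realizations}

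For $S\in\cF$, let $w^S$ equal $\ell$ on $S$ and $h$ elsewhere. This realization maximizes $w(S')-w(S)$ for all $S'$ simultaneously. This gives the following standard fact; see~\cite{KZ,DMSV}.

\begin{observation}\label{obs:extreme}
Each threshold is attained at a realization of the form $w^S$. In particular, finite thresholds are integers if all interval endpoints are.
\end{observation}

The thresholds of $e$ are infinite if $e$ lies in all feasible sets or in none. For perfect matchings this is easy to detect, and our algorithms assume it does not happen.

\subsection{Decompositions}

Graphs are simple and have $n$ vertices. A \emph{piece} is a graph $H$ with a set $X$ of $k$ \emph{terminals}. Its other vertices are \emph{inner}. A \emph{leaf} is a piece with no inner vertex and at most one edge. Larger pieces are unions of edge-disjoint \emph{children} $H_i$, with terminal sets $X_i$, where no inner vertex of a child belongs to another child. There are two operations.
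\begin{itemize}
\item A \emph{join} has two children, with $X_1=X_2=X$.
\item A \emph{star} has an inner vertex $x$ and $k$ children, with terminal sets $X-v+x$ for $v\in X$.
\end{itemize}
For $k=2$ these are the parallel and the series composition.

\begin{lemma}\label{lem:dec}
Fix $k\ge2$. Let $G$ have treewidth at most $k$ and at least $k$ vertices, and let $e$ be an edge. In linear time we can build $G-e$ from leaves by $O(n)$ joins and stars, so that both ends of $e$ are terminals of the final piece.
\end{lemma}
\begin{proof}
Complete $G$ to a $k$-tree, using~\cite{Bod}. A $k$-tree can be grown from any of its $k$-cliques by repeatedly attaching a new vertex to a $k$-clique. Start from a clique containing $e$. Give every $k$-clique an edgeless leaf, and give every edge of $G-e$ a leaf at one $k$-clique containing it. The piece of a clique $X$ is obtained by joining its leaves and, for every vertex $x$ attached to $X$, the star of the pieces of the cliques $X-v+x$.
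\end{proof}

We call the final piece the \emph{root}. A \emph{state} of a piece is a set $\sigma\subseteq X$. Write $Y=\bigcup_iX_i$. A \emph{split} of $\sigma$ is a partition of $\sigma\cup(Y\setminus X)$ into possibly empty sets $\sigma_i\subseteq X_i$.

Every realization $w$ gives a piece a \emph{table} $f_w$. For perfect matching, $f_w(\sigma)$ is the least weight of a matching of $H$ that covers exactly $\sigma$ and the inner vertices, or $\infty$ if there is none. For maximum weight matching, it is the largest weight of a matching of $H-(X\setminus\sigma)$. In terms of the tables $f^i_w$ of the children,
\begin{equation}\label{eq:table}
f_w(\sigma)=\min_{\text{splits of }\sigma}\ \sum_i f^i_w(\sigma_i),
\end{equation}
with a maximum in place of the minimum for maximum weight matching. For $e=uv$, the thresholds are the two extreme values of
\begin{equation}\label{eq:root}
f_w(X)-f_w(X\setminus\{u,v\})
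\end{equation}
at the root, up to the change of sign for maximization.

\section{From thresholds to queries, beyond intervals}\label{sec:queries}

In this section each $I_e$ is an arbitrary nonempty bounded set of reals. We use the colors of~\cite{MS,DMSV}, but let them depend on the realization. A non-trivial element $e$ is \emph{blue at $w$} if $T_e(w)\ge h_e$, \emph{red at $w$} if $T_e(w)\le\ell_e$, and \emph{uncolored at $w$} otherwise.

Define an undirected graph $\Gamma$ on the non-trivial elements. It has a loop at $e$ if $e$ is uncolored at some realization. It has an edge $ef$ whenever $e$ is blue at one realization and red at another that differs from it only in coordinate $f$. A vertex cover has to contain every vertex with a loop.

\begin{theorem}\label{thm:cover}
A set $Q\subseteq E$ is an admissible query if and only if it contains a vertex cover of $\Gamma$.
\end{theorem}
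\begin{proof}
Suppose that $e\notin Q$ is uncolored at $w$. Then $I_e$ has values strictly on both sides of $T_e(w)$. After the answer $w|_Q$, a universally optimal solution would have to both contain and avoid $e$.

Next suppose that $e,f\notin Q$, that $w$ and $w'$ differ only in $f$, and that $e$ is blue at $w$ and red at $w'$. Change coordinate $e$ in each of them so that $w_e<h_e$ and $w'_e>\ell_e$. The two realizations agree on $Q$. All $w$-optimal solutions contain $e$, and no $w'$-optimal solution does. So in both cases $Q$ is not admissible.

Conversely, let $Q$ cover $\Gamma$. Fix an answer to $Q$, and call the realizations that agree with it \emph{completions}. A non-trivial $e\notin Q$ is colored at every completion, and changing one unqueried coordinate does not change its color. Hence the sets $B$ and $R$ of unqueried blue and red elements are the same at all completions.

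The optimal value satisfies $\OPT(w)=\OPT^{+e}(w)+w_e$ for $e\in B$, and $\OPT(w)=\OPT^{-e}(w)$ for $e\in R$. Thus $\OPT(w)-w(B)$ is unaffected by a change in one unqueried coordinate, and so it is constant on completions.

Choose a completion $w^*$ with $w^*_e<h_e$ on $B$ and $w^*_e>\ell_e$ on $R$, and let $S$ be optimal for $w^*$. Then $B\subseteq S$ and $S\cap R=\emptyset$, so $w(S)-w(B)$ is also constant on completions. The two constants agree at $w^*$. Therefore $S$ is optimal for every completion.
\end{proof}

The proof also finds the solution: evaluate the functions $T_e$ at any one completion, and then optimize for $w^*$.

\begin{corollary}[\cite{DMSV}]\label{cor:intervals}
For closed intervals, $Q$ is admissible if and only if it contains every $e$ with $(\ell_e,h_e)\cap[T^+_e,T^-_e]\neq\emptyset$.
\end{corollary}
\begin{proof}
By continuity the range of $T_e$ is $[T^+_e,T^-_e]$, so these are the elements with a loop. An element that is blue at one realization and red at another is among them. Hence every edge of $\Gamma$ has an end with a loop.
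\end{proof}

For matroids, the description in~\cite{MS} says that deleting the vertices with loops from $\Gamma$ leaves disjoint cliques. For general families there is no such restriction, and knowing $T^+_e$ and $T^-_e$ no longer makes the query problem easy.

\begin{observation}\label{obs:vc}
Minimum vertex cover reduces, preserving cost, to the minimum cost query problem with two-element uncertainty sets and an explicitly listed family $\cF$. In such instances all thresholds can be computed in polynomial time.
\end{observation}
\begin{proof}
Take a graph with edges $g_1,\dots,g_m$. Each vertex becomes an element with uncertainty set $\{0,1\}$ and cost $1$. Add elements $s_j$ with uncertainty sets $\{2j,2j+2m\}$ and cost $0$. The feasible sets are $\{s_j,v\}$ for $v\in g_j$.

We may assume that all $s_j$ are queried. Their weights differ pairwise by at least two, and each can be the lightest. An optimal solution consists of the lightest $s_j$ and a lightest end of $g_j$. A lightest end can always be named if one end is queried, and cannot be named if neither is. The last claim follows from Observation~\ref{obs:extreme}, which only needs $\ell_e,h_e\in I_e$.
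\end{proof}

From now on the uncertainty sets are closed intervals. By Corollary~\ref{cor:intervals}, an algorithm for the thresholds also solves the query problem.

\section{Minimum cost perfect matching}

\subsection{Treewidth two}

\begin{theorem}\label{thm:pm2}
For minimum cost perfect matching in graphs of treewidth at most two, the thresholds of an edge can be computed in time $O(n)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:dec} with $k=2$. The set of states with $f_w(\sigma)<\infty$ does not depend on $w$, and by parity it has at most two members. If it has two, let $\Delta(w)$ be the difference of their values. Otherwise let $\Delta(w)=0$. For every piece we store the tables of two realizations, one minimizing and one maximizing $\Delta$.

Fix the weights in one child, and let $\Delta_1$ be the difference in the other. By~\eqref{eq:table}, the difference in the parent is constant or has the form
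\[ \min(a,b+\Delta_1)-\min(a',b'+\Delta_1), \]
with constants in $\RR\cup\{\infty\}$ and both minima finite. Such a function of $\Delta_1$ is monotone. We can therefore replace the realizations of the children by stored ones, one child at a time, without losing an extreme value. So it suffices to try four combinations for each piece. At the root, $\Delta$ is~\eqref{eq:root}.
\end{proof}

\subsection{Bipartite graphs of treewidth three}

Let $G$ have color classes $A$ and $B$, and let $e=uv$ with $u\in A$. Apply Lemma~\ref{lem:dec} with $k=3$.

A \emph{partial solution} of a piece $H$ is a matching $M$ that covers all inner vertices. Its state $\sigma$ is the set of terminals it covers. We orient $H$ as follows. An edge $ab\notin M$, with $a\in A$, becomes an arc $a\to b$ of length $h_{ab}$. An edge $ab\in M$ becomes an arc $b\to a$ of length $-\ell_{ab}$. We call $M$ \emph{viable} if this digraph has no negative cycle.

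The terminals in $(A\setminus\sigma)\cup(B\cap\sigma)$ are \emph{entries}, and the other terminals are \emph{exits}. The \emph{profile} of a viable $M$ consists of $\sigma$ and the distances $d(p,q)\in\RR\cup\{\infty\}$ from each entry $p$ to each exit $q$. A profile is \emph{maximal} if no other profile with the same state is at least as large in every distance.

\begin{lemma}\label{lem:rootprofile}
Let $X=\{u,v,z\}$ be the terminal set of the root. Then $T^-_e$ is the largest $d(u,v)$ in a profile with state $\{z\}$, and $-T^+_e$ is the largest $d(v,u)$ in a profile with state $X$.
\end{lemma}
\begin{proof}
Given $w$, let $M$ be an optimal perfect matching of $G-u-v$. Orient the edges as above, but with lengths $w_{ab}$ and $-w_{ab}$. There is no negative cycle, and $T_e(w)$ is the length of a shortest augmenting path, that is, the distance from $u$ to $v$. Passing from $w$ to $w^M$ shortens no arc. Hence $M$ is viable and $T_e(w)\le d(u,v)$.

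Conversely, a viable $M$ with state $\{z\}$ is optimal in $G-u-v$ for $w^M$, and $T_e(w^M)=d(u,v)$. The second claim follows in the same way from optimal perfect matchings of $G-e$, for which the distance from $v$ to $u$ is $-T_e(w)$.
\end{proof}

Take one profile from each child of $H$, such that their states form a split of $\sigma$. Their \emph{skeleton} is the digraph on $Y$ that has an arc $p\to q$ of length $d(p,q)$ for every finite distance in each of these profiles.

\begin{lemma}\label{lem:skeleton}
A partial solution $M$ of $H$ is viable if and only if its restrictions to the children are viable and their skeleton has no negative cycle. In that case the distances in the profile of $M$ are the distances in the skeleton.
\end{lemma}
\begin{proof}
The only arc that can enter a vertex of $A$, or leave a vertex of $B$, is its matching edge. So if a directed path passes from one child to another at a vertex, that vertex is an exit of the first child and an entry of the second. For the same reason, a path starting at an entry of $H$ starts at an entry of the first child it uses. The symmetric statement holds for exits.

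Thus every path from an entry to an exit of $H$, and every cycle that uses several children, is a concatenation of entry-to-exit paths in the children. Conversely, every skeleton arc stands for a path of the same length. Both claims follow.
\end{proof}

Lengthening skeleton arcs creates no negative cycle and decreases no distance. Hence every maximal profile of $H$ arises from maximal profiles of the children. This gives a dynamic program over undominated solutions, in the style of Nemhauser and Ullmann~\cite{NU}: combine the children's maximal profiles in all ways, and keep the maximal results.

It remains to bound the number $N(H)$ of maximal profiles. The point of the next lemma is that one child, which we may choose, has coefficient one.

\begin{lemma}\label{lem:count}
For any numbering of the children of $H$,
\[ N(H)\le N(H_1)+15\sum_{i\ge2}N(H_i)+6. \]
\end{lemma}
\begin{proof}
In any piece, $|\sigma\cap A|-|\sigma\cap B|$ equals the number of inner vertices in $B$ minus the number in $A$. So all partial solutions of a piece have the same number of entries. The entries determine the state, and thus at most three states occur. With zero or three entries there is at most one profile, and it has no distances. Otherwise a profile has two distances, which share their start or share their end.

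Exchanging $A$ and $B$ reverses all arcs, so we may assume that $H$ has one entry. If two maximal profiles have the same state, then each is strictly larger than the other in one distance. Hence at most six maximal profiles of $H$ have an infinite distance. Describe each remaining one by the vector $y\in\RR^X$ of distances from its entry. The same remark shows:
\begin{quote}
$(*)$ A finite maximal profile of $H$ is determined by its state and by $y_p-y_q$, for any one pair of distinct terminals $p,q$.
\end{quote}

A \emph{witness} for such a profile consists of maximal profiles of the children whose states split its state, and an extension of $y$ to $Y$, such that $y_q-y_p$ is at most the length of each skeleton arc $p\to q$. An arc is \emph{tight} if equality holds.

Witnesses exist. Take maximal profiles that produce the given one, and let $y$ be the distances from the entry in their skeleton. If the vertex $x$ of a star is unreachable, then no arc enters it, and any large $y_x$ will do.

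The skeleton of any witness has no negative cycle, and its distances from the entry are at least $y$. By Lemma~\ref{lem:skeleton} and maximality, they equal $y$ at the exits. So the tight arcs contain paths from the entry to both exits.

For each finite maximal profile, fix a witness with the fewest tight arcs. Write $X=\{a,b,c\}$. For a star, choose the names so that
\[ X_1=\{a,b,x\},\qquad X_2=\{a,c,x\},\qquad X_3=\{b,c,x\}. \]
In what follows, ``connect'' ignores directions. The arcs of one child form a forest. So if its tight arcs connect $p$ and $q$, then its profile determines $y_p-y_q$.

\smallskip
\textbf{Case 1:} \emph{All tight arcs that meet $a$ or $b$ belong to $H_1$.}
Then tight arcs of $H_1$ connect $a$ and $b$. Indeed, in a join every arc meets $a$ or $b$, and in a star the tight arcs at $c$ all have $x$ as their other end. So the profile of $H_1$ determines $y_a-y_b$.

The entry of $H$ is the tail of a tight arc, and each exit is the head of one. Hence each of $a$ and $b$ is an entry of $H$ exactly when it is an entry of $H_1$. As $H$ has one entry, the profile of $H_1$ also determines the state of $H$. By $(*)$, this case covers at most $N(H_1)$ profiles.

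\smallskip
\textbf{Case 2:} \emph{For some $i\ge2$, tight arcs of $H_i$ connect two terminals of $H$.}
In a join, the profile of $H$ is determined by its state, the profile of $H_2$, and the choice of a tight arc among the at most two arcs of $H_2$. This gives at most $6N(H_2)$ profiles, and it finishes the proof for joins.

In a star, $X_i$ contains only two terminals of $H$. So this case covers at most $3N(H_2)+3N(H_3)$ profiles.

\smallskip
\textbf{Case 3:} \emph{$H$ is a star and neither case above applies.}
Then $H_2$ has a tight arc between $a$ and $x$, or $H_3$ has one between $b$ and $x$. Consider the first alternative. Some tight arc meets $c$. Since Case~2 fails, its other end is $x$ and it belongs to $H_3$. Thus $\alpha=y_a-y_x$ is determined by the profile of $H_2$, and $\gamma=y_c-y_x$ by the profile of $H_3$.

Fix a state of $H_2$, and consider all witnesses of this alternative that use it. For each of them, let $s$ and $t$ be the values of $y_q-y_p$ for the two entry--exit pairs $(p,q)$ of $H_2$. No two of these witnesses have $s<s'$ and $t<t'$. Otherwise, give the first witness the $H_2$-profile of the second, whose distances are at least $s'$ and $t'$. The result is still a witness, and it has no tight arc in $H_2$. This contradicts minimality.

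We can therefore order these witnesses so that $s$ is non-decreasing and $t$ is non-increasing. Each of $\alpha$ and $\gamma$ is one of $\pm s$, $\pm t$, $\pm(s-t)$, so both are monotone along this order. The number of distinct pairs $(\alpha,\gamma)$ is then at most the number of values of $\alpha$ plus the number of values of $\gamma$.

Summing over the states of $H_2$ gives at most $N(H_2)+3N(H_3)$ pairs. A pair determines $y_a-y_c$, so by $(*)$ it belongs to at most three profiles. Adding the symmetric alternative, this case covers at most $12N(H_2)+12N(H_3)$ profiles.
\end{proof}

\begin{theorem}\label{thm:pm3}
For minimum cost perfect matching in bipartite graphs of treewidth at most three, the thresholds can be computed in strongly polynomial time.
\end{theorem}
\begin{proof}
Let $L(H)$ be the number of leaves used to build $H$. We claim that $N(H)+1\le3L(H)^4$. A leaf has at most two partial solutions, so the claim holds there. Otherwise let $H_1$ be a child with the most leaves. Lemma~\ref{lem:count} gives
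\[ N(H)+1\le \bigl(N(H_1)+1\bigr)+15\sum_{i\ge2}\bigl(N(H_i)+1\bigr). \]
The claim follows by induction, using $p^4+15q^4\le(p+q)^4$ for $p\ge q\ge0$ once for each further child.

So the dynamic program handles $O(n)$ lists of size $O(n^4)$. It only adds, subtracts and compares, and every stored finite distance is the length of a path. Lemma~\ref{lem:rootprofile} then gives the thresholds.
\end{proof}

\section{Max weight matching in bipartite graphs of treewidth two}

In this section weights are maximized. Let $G$ be bipartite, and apply Lemma~\ref{lem:dec} with $k=2$. We describe a piece $H$ with terminals $X=\{s,t\}$ by the prices at which it would buy each set of terminals:
\[ R^\sigma_w=\{y\in\RR^X: f_w(\sigma)-y(\sigma)\ge f_w(\tau)-y(\tau)\text{ for all }\tau\subseteq X\},
\qquad R^\sigma(H)=\bigcup_wR^\sigma_w. \]
If $y\in R^\sigma_w$ and the matching $M$ attains $f_w(\sigma)$, then $y\in R^\sigma_{w'}$, where $w'$ equals $h$ on $M$ and $\ell$ elsewhere. So finitely many realizations suffice in the union.

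The \emph{$\sigma$-closure} of a set consists of all points obtained from it by decreasing coordinates in $\sigma$ and increasing the others. Each region $R^\sigma(H)$ equals its own $\sigma$-closure.

Let $\beta$, $\gamma$ and $\delta$ be the amounts by which $f_w(\{s\})$, $f_w(\{t\})$ and $f_w(X)$ exceed $f_w(\emptyset)$. Then
\begin{align*}
R^\emptyset_w&=\{y_s\ge\beta,\ \ y_t\ge\gamma,\ \ y_s+y_t\ge\delta\},\\
R^X_w&=\{y_s\le\delta-\gamma,\ \ y_t\le\delta-\beta,\ \ y_s+y_t\le\delta\},\\
R^{\{s\}}_w&=\{y_s\le\beta,\ \ y_t\ge\delta-\beta,\ \ y_s-y_t\le\beta-\gamma\},
\end{align*}
and symmetrically for $\{t\}$.

A theorem of Shapley~\cite{Sha} states that $\delta\ge\beta+\gamma$ if $s$ and $t$ lie in different color classes, and $\delta\le\beta+\gamma$ if they lie in the same class. In the first case, the third inequality is redundant for the states $\{s\}$ and $\{t\}$. In the second case, it is redundant for $\emptyset$ and $X$. So in every piece only two complementary states can have a region with a slanted boundary segment.

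\begin{lemma}\label{lem:compose}
The region $R^\sigma(H)$ is the $\sigma$-closure of the set of all $y|_X$, where $y\in\RR^Y$ satisfies $y|_{X_1}\in R^{\sigma_1}(H_1)$ and $y|_{X_2}\in R^{\sigma_2}(H_2)$ for some split of $\sigma$.
\end{lemma}
\begin{proof}
Take such a $y$, and combine the two realizations that certify it. By~\eqref{eq:table},
\[ f_w(\tau)-y(\tau)=y(Y\setminus X)+\max_{\text{splits of }\tau}\ \sum_i\bigl(f^i_w(\tau_i)-y(\tau_i)\bigr). \]
The given split maximizes both summands, so $y|_X\in R^\sigma_w$.

Conversely, let $y\in R^\sigma_w$. The table $f_w$ is monotone. So if $y_v<0$, then $v\in\sigma$, and raising $y_v$ to zero keeps $y$ in $R^\sigma_w$. We may thus assume that $y\ge0$.

Attach a pendant edge of weight $y_v$ to each terminal $v$. Let $M$ attain $f_w(\sigma)$. Together with the pendant edges at $X\setminus\sigma$, it is a maximum weight matching of the extended graph. By duality for bipartite matching, there is a vector $\pi\ge0$ with $\pi_a+\pi_b\ge w_{ab}$ on all edges, with equality on matched edges, and with $\pi=0$ on uncovered vertices. The pendant edges give $\pi_v\ge y_v$ for $v\in\sigma$, and $\pi_v\le y_v$ for $v\in X\setminus\sigma$. Hence $y$ is in the $\sigma$-closure of $\pi|_X$.

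Choose a split of $\sigma$ that assigns each vertex of $Y$ covered by $M$ to the child containing its matching edge. For every $\tau\subseteq X_i$ we have
\[ f^i_w(\tau)-\pi(\tau)\le\pi(V(H_i)\setminus X_i), \]
with equality for $\tau=\sigma_i$. Thus $\pi|_{X_i}\in R^{\sigma_i}(H_i)$.
\end{proof}

A \emph{wall} of a terminal $v$ is a pair consisting of a flag, ``in'' or ``out'', and a number $c$. We require that the boundary of some $R^\sigma(H)$ contains a segment of positive length on the line $y_v=c$, where the flag tells whether $v\in\sigma$. Let $W(H)$ be the total number of walls of the two terminals. Finite unions and intersections of regions create no new boundary lines, so we only have to control the projection and the closure in Lemma~\ref{lem:compose}.

\begin{lemma}\label{lem:walls}
We have $W(H)\le W(H_1)+W(H_2)+10$.
\end{lemma}
\begin{proof}
\textbf{Series composition.}
Let $X_1=\{s,x\}$ and $X_2=\{x,t\}$, and fix a split. Exactly one of $\sigma_1,\sigma_2$ contains $x$. So in suitable coordinates $p=\pm y_s$, $q=\pm y_x$, $r=\pm y_t$, the two regions are $\{q\le F_1(p)\}$ and $\{r\le F_2(q)\}$. Here $F_1$ is non-increasing and $F_2$ is non-decreasing. Both are piecewise linear and upper semicontinuous, with values in $\RR\cup\{-\infty\}$. The split contributes the set $\{r\le F_2(F_1(p))\}$, where $F_2(-\infty)=-\infty$. Walls of $s$ can only come from jumps of $F_2\circ F_1$.

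Consider such a jump at $p$. If $F_1$ jumps at $p$, we have a wall of $s$ in $H_1$. Otherwise $F_2$ jumps at $q=F_1(p)$, and $F_1$ has slope $-1$ immediately to the right of $p$. We charge the jump to the corresponding wall of $x$ in $H_2$.

The flag of that wall tells whether $x\in\sigma_1$. Since $R^{\sigma_1}(H_1)$ has a slanted boundary segment, this determines $\sigma_1$. The point $p$ is then the largest solution of $F_1(p)=q$. So each wall of $x$ in $H_2$ accounts for at most one wall of $s$. Arguing symmetrically for $t$, we get $W(H)\le W(H_1)+W(H_2)$.

\smallskip
\textbf{Parallel composition.}
We go through the splits. The split $(\emptyset,\emptyset)$ gives an intersection that needs no closure, and hence no new wall.

Consider the split $(\{s\},\emptyset)$. For fixed $y_t$, the first region bounds $y_s$ from above and the second bounds it from below. Both bounds become weaker as $y_t$ grows. So the closure of the intersection is empty or of the form $R^{\{s\}}(H_1)\cap\{y_t\ge c\}$. The four splits of this kind give at most four new walls.

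For the split $(\{s\},\{t\})$, both regions are closed under coordinatewise maximum, and their intersection is compact. If it is nonempty, it has a greatest point, and its closure is a quadrant. The two splits of this kind give at most four new walls.

The splits $(X,\emptyset)$ and $(\emptyset,X)$ are treated together. Put $D_i=R^X(H_i)$ and $U_i=R^\emptyset(H_i)$. The two splits contribute the downward closure $K$ of the compact set
\[ C=(D_1\cap U_2)\cup(D_2\cap U_1), \]
which we may assume is nonempty.

If $s$ and $t$ have the same color, each $D_i$ is a finite union of downward quadrants. Such a quadrant meets an upward closed set only if its apex lies in that set. So $K$ is a union of some of the maximal quadrants of $D_1$ and $D_2$, and there is no new wall.

If $s$ and $t$ have different colors, let $m_s$ and $m_t$ be the largest values of $y_s$ and $y_t$ on $C$. We claim that
\begin{equation}\label{eq:K}
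K=(D_1\cup D_2)\cap\{y_s\le m_s,\ y_t\le m_t\}.
\end{equation}
This gives at most two new walls, and so it implies the lemma.

The inclusion from left to right is clear. For the other one, let $Z_i$ be the union, over all realizations of $H_i$, of the segments from $(\beta,\delta-\beta)$ to $(\delta-\gamma,\gamma)$. Since $\delta\ge\beta+\gamma$, the sets $U_i$ and $D_i$ are the upward and the downward closure of $Z_i$. The realizations form a box and the segments vary continuously, so $Z_i$ is connected.

Let $p$ lie in the right-hand side of~\eqref{eq:K}. By symmetry, assume that $p\le q$ for some $q\in Z_1$. If $q\in D_2\cup U_2$, then $q\in C$ and we are done. Otherwise no point of $Z_2$ is comparable with $q$. By connectivity, either $z_s>q_s$ for all $z\in Z_2$, or $z_t>q_t$ for all $z\in Z_2$. By symmetry, assume the former.

Take $r\in C$ with $r_t=m_t\ge p_t$. If $r\in U_2$, then $r_s>q_s$, and so $p\le r$. Otherwise $r\in D_2\cap U_1$, and we choose $z\in Z_2$ with $z\ge r$. Then $z\in D_2\cap U_1\subseteq C$ and $p\le z$. In both cases $p\in K$.
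\end{proof}

\begin{theorem}\label{thm:mwm}
For maximum weight matching in bipartite graphs of treewidth at most two, the thresholds of an edge can be computed in time $O(n^2)$.
\end{theorem}
\begin{proof}
A leaf has $O(1)$ walls, so by Lemma~\ref{lem:walls} every piece has $O(n)$ walls. The boundary of a region is a monotone polygonal curve. Each axis-parallel line carries at most one of its maximal segments, and its slanted segments are all parallel. So the curve has $O(n)$ segments.

The proof of Lemma~\ref{lem:walls} obtains the regions of $H$ from those of its children by a constant number of unions, intersections, truncations and compositions of monotone functions. Each takes time $O(n)$, by scanning the sorted segments. Every boundary line is a boundary line of some $R_w^\sigma$ with all weights at interval endpoints, so the numbers have polynomial size.

At the root, $s$ and $t$ are the ends of $e$ and have different colors, and~\eqref{eq:root} equals $\delta$. The least value of $\delta$ is the minimum of $y_s+y_t$ over $R^\emptyset$, and its largest value is the maximum of $y_s+y_t$ over $R^X$.
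\end{proof}

\section{Hardness}

We first treat the threshold of exclusion for perfect matching. We reduce from two NP-complete problems~\cite{GJ}. In \textsc{Partition} we are given positive integers $z_1,\dots,z_t$ with sum $2Z$, and ask whether some of them sum to $Z$. \textsc{Monotone Sat} is satisfiability for formulas in which each clause has only positive or only negative literals.

\subsection{A ladder}

\begin{lemma}\label{lem:ladder}
For minimum cost perfect matching, computing $T^-_e$ is NP-hard even if $G$ is planar and cubic and $G-e$ is outerplanar.
\end{lemma}
\begin{proof}
For $i=1,\dots,t$, take a four-cycle $p_ip'_iq'_iq_i$. The edge $p_ip'_i$ has weight $x_i\in[-z_i,z_i]$, and the other three edges have weight zero. Add the edge $e=uv$ and the following $t+1$ pairs of \emph{links}, each link having weight $\Lambda=2Z+1$:
\[ \{up_1,\,uq_1\},\qquad \{p'_ip_{i+1},\,q'_iq_{i+1}\}\ \text{ for } 1\le i<t,\qquad \{p'_tv,\,q'_tv\}. \]
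The graph $G-e$ is a ladder with a triangle at each end, so $G$ has the stated properties.

A matching of $G-e$ that uses a link has positive weight. Hence an optimal perfect matching containing $e$ matches each four-cycle internally, and $\OPT^{+e}=\sum_i\min(x_i,0)$.

By parity, a perfect matching avoiding $e$ uses exactly one link from each pair. In each four-cycle the two remaining vertices must be adjacent. So the links used all meet the vertices $p_i,p'_i$, or all meet the vertices $q_i,q'_i$. Thus $\OPT^{-e}=(t+1)\Lambda+\min(0,\sum_ix_i)$, and
\[ T_e(w)=(t+1)\Lambda+\min\Bigl(\sum_{x_i>0}|x_i|,\ \sum_{x_i<0}|x_i|\Bigr). \]
Both sums can reach $Z$ at once exactly when the \textsc{Partition} instance has a solution.
\end{proof}

\subsection{A honeycomb}

One construction gives both bipartite results. As in the reduction of~\cite{DMSV}, a matching that contains $e$ encodes a choice, and alternating paths test this choice. Here the tests run side by side, which keeps the graph planar.

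The parameters are integers $t,\kappa\ge1$, a nonempty set $J\subseteq\{1,\dots,\kappa\}$, a number $\Lambda>0$, and numbers $\rho_{i,j}\ge0$ for $1\le i\le t$ and $0\le j\le\kappa$, with $\rho_{i,0}=\rho_{i,\kappa}=0$. There are $t$ \emph{blocks}. Each block has its own copy of the two paths
\[ a_0\,b_1\,a_1\,b_2\cdots b_\kappa\,a_\kappa \qquad\text{and}\qquad b'_0\,a'_1\,b'_1\,a'_2\cdots a'_\kappa\,b'_\kappa, \]
whose edges have the interval $[0,\Lambda]$. In block $i$, the paths are connected by the \emph{rungs} $a_jb'_j$ of weight $\rho_{i,j}$.

For each $j\in J$ we add \emph{links} of weight zero. They connect $u$ to $b_j$ in the first block, $a'_j$ in each block to $b_j$ in the next, and $a'_j$ in the last block to $v$. Finally we add $e=uv$.

The graph is bipartite, with $u$ and the vertices named $a$ or $a'$ on one side. To see that it is planar, draw the blocks as rows of hexagons, one below the other, and route $e$ around them.

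For $r\in\{0,\dots,\kappa\}^t$ and $j\in J$, define
\[ L_j(r)=\sum_{i:\,r_i\ge j}\rho_{i,j-1}+\sum_{i:\,r_i<j}\rho_{i,j},
\qquad L(r)=\min_{j\in J}L_j(r). \]

\begin{lemma}\label{lem:honey}
We have
\[ \max_{r\in\{0,\kappa\}^t}\min(\Lambda,L(r))\ \le\ T^-_e\ \le\ \max_{r\in\{0,\dots,\kappa\}^t}L(r). \]
\end{lemma}
\begin{proof}
Every block has equally many vertices in the two color classes, and its links to the next block all start in the same class. By induction over the blocks, a perfect matching of $G-u-v$ uses no link.

The first path of block $i$ has one more vertex named $a$ than named $b$. So exactly one rung of the block is used, say the one with index $r_i$, and the rest is forced. For $j\le r_i$ the matching contains $b_ja_{j-1}$ and $a'_jb'_{j-1}$. For $j>r_i$ it contains $b_ja_j$ and $a'_jb'_j$. Call this matching $M_r$.

For each $j\in J$ there is an $M_r$-augmenting path $P_j$ from $u$ to $v$. It uses the links with index $j$. It crosses block $i$ along $b_ja_{j-1}b'_{j-1}a'_j$ if $j\le r_i$, and along $b_ja_jb'_ja'_j$ otherwise. Its edges outside $M_r$ have total weight $L_j(r)$. All weights are non-negative. So if $M_r$ is optimal for $w$, then augmenting along $P_j$ shows that $T_e(w)\le L_j(r)$. This proves the upper bound.

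For the lower bound, let $r\in\{0,\kappa\}^t$ and $w=w^{M_r}$. Then $\OPT^{+e}(w)=w(M_r)=0$. Let $M$ be a perfect matching of $G-e$ with $w(M)<\Lambda$. Then $M\setminus M_r$ consists of links and rungs. Every vertex other than $u$ and $v$ lies on at most one link or rung. So the $u$--$v$ path in $M\mathbin{\triangle}M_r$ is determined by its first edge, and it is one of the $P_j$. Hence $w(M)\ge L(r)$.
\end{proof}

\begin{lemma}\label{lem:bip}
For minimum cost perfect matching in planar bipartite graphs of maximum degree three, computing $T^-_e$ is NP-hard under either of the following restrictions:
\begin{enumerate}
\item $G-e$ has treewidth at most three;
\item all interval endpoints are $0$ or $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take $\kappa=2$, $J=\{1,2\}$, $\rho_{i,1}=z_i$ and $\Lambda=Z$. Then
\[ L_1(r)=\sum_{i:\,r_i=0}z_i \qquad\text{and}\qquad L_2(r)=\sum_{i:\,r_i=2}z_i. \]
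By Lemma~\ref{lem:honey}, $T^-_e\ge Z$ exactly when the \textsc{Partition} instance has a solution.

All degrees are at most three. After suppressing the vertices of degree two, a block is a grid with the two rows $b_1a_1b_2$ and $a'_1b'_1a'_2$. The vertices $u$ and $v$ can each be obtained by contracting one further row. Thus $G-e$ is a subdivision of a minor of a grid with three columns, and its treewidth is at most three.

(2) Take an instance of \textsc{Monotone Sat} with variables $X_1,\dots,X_t$ and $m$ clauses. Let $\kappa=2m+1$, $J=\{2,4,\dots,2m\}$ and $\Lambda=1$. Name the clauses $C_j$ for $j\in J$, so that for some $j_0$ the negative clauses are those with $j\le j_0$. Put $\rho_{i,j-1}=1$ if $X_i\in C_j$, and $\rho_{i,j}=1$ if $\overline{X_i}\in C_j$. All other rungs have weight zero.

Then $L_j(r)$ counts the indices $i$ such that either $X_i\in C_j$ and $r_i\ge j$, or $\overline{X_i}\in C_j$ and $r_i<j$. Given a satisfying assignment, take $r_i=\kappa$ for true variables and $r_i=0$ for false ones. Then $L(r)\ge1$, so $T^-_e\ge1$.

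Conversely, if $T^-_e>0$, then $L(r)\ge1$ for some $r$. Make $X_i$ true exactly when $r_i>j_0$. Each positive clause $C_j$ has a variable with $r_i\ge j>j_0$, and each negative clause has a variable with $r_i<j\le j_0$. So the formula is satisfied.

Only $u$ and $v$ can have degree above three. Replace such a vertex by a path with two edges of weight zero. Give one end of the path two edges that are consecutive in the drawing, and give the other end the remaining edges. The graph stays planar and bipartite, and its perfect matchings correspond bijectively to the old ones, with the same weights. Repeat until all degrees are at most three.
\end{proof}

\subsection{The boundary}

\begin{theorem}\label{thm:hard}
In each of the four settings, the following problems are NP-hard on planar graphs of maximum degree three and treewidth at most $k^*+1$: computing a threshold of inclusion, computing a threshold of exclusion, and finding an admissible query of minimum size.
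\end{theorem}
\begin{proof}
Start from an instance $(G,e)$ of Lemma~\ref{lem:ladder} or, in the bipartite settings, of Lemma~\ref{lem:bip}(1). The treewidth of $G-e$ is at most two or three, respectively. Adding $e$ raises it by at most one. This settles the threshold of exclusion for perfect matching.

For the threshold of inclusion we subdivide $e$, as in~\cite{DMSV}. Replace it by a path $uu'v'v$ whose outer edges have weight zero, and let $e'=u'v'$. Perfect matchings containing $e'$ correspond to those avoiding $e$, and vice versa. Hence $T_{e'}(w)=-T_e(w)$, and $T^+_{e'}=-T^-_e$.

For maximum weight matching, let $\Omega=1+2\sum_{g\neq e}\max(|\ell_g|,|h_g|)$. Delete $e$, attach a pendant edge at $u$, and give each edge $xy$ of $G-e$ the weight
\[ \Omega\cdot|\{x,y\}\setminus\{v\}|-w_{xy}. \]
These weights again range over independent intervals.

Both $G-e$ and $G-u-v$ have perfect matchings. So maximum weight matchings of $G-e$ and of $G-u$ cover every vertex except possibly $v$. By parity, they cover $v$ in the first graph and miss it in the second. For the pendant edge, the quantity~\eqref{eq:root} is the difference of these two optima, which is $\Omega-T_e(w)$. Its least value is $\Omega-T^-_e$.

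Applied to the subdivided instance and $e'$, the same construction gives $\Omega+T_e(w)$, whose largest value is $\Omega+T^-_e$. So both thresholds are hard. In both cases the new graph is $G-e$ with pendant paths at $u$ or $v$, so it has the treewidth of $G-e$. All these steps preserve planarity, bipartiteness and the degree bound.

Finally, consider any of the resulting questions ``is $T^-_e\ge\theta$?'' in minimization form, where $\theta$ and all endpoints are integers. Give $e$ the interval $[\theta-1,\theta']$, where $\theta'$ exceeds both $\theta$ and $\sum_{g\neq e}\max(|\ell_g|,|h_g|)$. By Observation~\ref{obs:extreme} and Corollary~\ref{cor:intervals}, the unique smallest admissible query contains $e$ exactly when $T^-_e\ge\theta$.
\end{proof}

\begin{theorem}\label{thm:planar}
Let $\mathcal G$ be a minor-closed class of graphs, and let the interval endpoints be integers written in unary. Consider either matching problem. If $\mathcal G$ excludes a planar graph, then all thresholds and a minimum cost admissible query can be computed in polynomial time on $\mathcal G$. Otherwise the three problems of Theorem~\ref{thm:hard} are NP-hard, even on the planar bipartite members of $\mathcal G$ of maximum degree three.
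\end{theorem}
\begin{proof}
For hardness, apply the transformations in the preceding proof to the instances of Lemma~\ref{lem:bip}(2). All numbers remain polynomially bounded.

If $\mathcal G$ excludes a planar graph, then its members have treewidth at most some constant $k\ge2$, by the theorem of Robertson and Seymour~\cite{RS}. A routine dynamic program now applies. Let $\Theta=\sum_g\max(|\ell_g|,|h_g|)$. For each piece from Lemma~\ref{lem:dec}, list the tables of all realizations that use only interval endpoints. There are at most $(2\Theta+2)^{2^k}$ distinct tables. The children have disjoint edge sets, so the list of a piece is obtained by applying~\eqref{eq:table} to all combinations of their tables. By Observation~\ref{obs:extreme} and~\eqref{eq:root}, the list at the root gives both thresholds.
\end{proof}

\section{Open Questions}

We have not optimized the bound $O(n^4)$ on the number of maximal profiles, and the algorithm of Theorem~\ref{thm:pm3} has a large exponent. Is the true number linear, like the number of walls at treewidth two?

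Theorem~\ref{thm:planar} classifies all minor-closed classes for unary endpoints. For binary endpoints we have only classified the classes given by a bound on the treewidth, and a classification of all minor-closed classes remains open. The question in~\cite{DMSV} about edit distance is also not addressed here.

\end{document}
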